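\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ot}{\widetilde{O}}

\title{Compressed Invertibility Sequences of Banded Toeplitz Matrices\\ in $\Ot(n^{1-1/(2k)})$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invertibility sequence of a Toeplitz matrix with bandwidth $2k+1$ records which of its sections of orders $1,\dots,n$ are invertible. Wang and Wang compute it with $5k^2n/2+kn$ operations. We give a deterministic algorithm, valid over every field, that computes it in compressed form (residue classes and a list of exceptions) with $O(n^{1-1/(2k)}\log^{c}n)$ field and word operations. Here $k<n$ and all constants are absolute, so the cost is sublinear in $n$ for every fixed $k$. We also prove that the singular orders up to $n$ form a union of at most $240k^2n^{1-1/(2k-1)}$ arithmetic progressions. Examples over finite fields show that this last exponent is optimal for every $k$. For wide bands, we obtain the nullities of all $n$ sections with $O(n\log^2k\log\log k)$ operations and $O(k)$ working space.
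\end{abstract}

\noindent\textbf{Keywords:} banded Toeplitz matrix, invertibility sequence, computational complexity, zeros of linear recurrences

\section{Introduction and preliminaries}

Let $K$ be a field. The Toeplitz matrix of order $m$ with $p$ subdiagonals and $q$ superdiagonals is
\begin{equation}\label{M}
M_m=(x_{j-i})_{0\le i,j<m}=
\begin{bmatrix}
x_0&\cdots&x_q&&\\
\vdots&\ddots&&\ddots&\\
x_{-p}&&\ddots&&x_q\\
&\ddots&&\ddots&\vdots\\
&&x_{-p}&\cdots&x_0
\end{bmatrix}.
\end{equation}
Triangular matrices are trivial for our purpose, so we assume $p,q\ge1$ and $x_{-p}x_q\ne0$. We put
\[
w=p+q,\qquad r=w-1 .
\]
For bandwidth $2k+1$ we have $w\le 2k$. These matrices represent truncated convolutions. Over a finite field they are the transition matrices of linear cellular automata with null boundary, and the invertible orders are the sizes at which the automaton is reversible \cite{Du}.

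A single determinant $\det M_n$ reduces to a small one \cite{BS} and costs $O(k^2\log n+k^3)$ operations \cite{Cinkir}. For all orders up to $n$, Wang and Wang \cite{WW} reduce each $M_m$ to a $k\times k$ matrix and update an echelon form. Their cost $5k^2n/2+kn$ improves the $O(k^3n)$ of \cite{Du}. Other general methods are Schur-type recursions \cite{Bareiss}, their look-ahead versions for singular sections \cite{GH}, and recurrences of order $\binom{w}{q}$ for the determinants \cite{AK}. They all pass through the orders in sequence and take at least linear time in $n$.

Faster methods exist in special settings. For a fixed band over a fixed finite field the answer is periodic \cite{Du,WW2}, but the period can be about $|K|^{w-1}$, which may exceed $n$. For integer recurrences of fixed order, a randomized $p$-adic algorithm finds the zeros up to $n$ in time polynomial in $\log n$ and the input length \cite{BOW}. Thus it is faster than ours on fixed bands of small integers. The work closest to ours is that of Bi, Cheng and Rojas \cite{BCR}, which builds on \cite{CFKLLS}. For fixed $\tau\geq 3$, they detect a root of a $\tau$-term polynomial in the whole group $\F_Q^*$ in time $Q^{1-1/(\tau-1)+o(1)}$, and they cover the roots by few cosets. We need an arbitrary field, an arbitrary interval and repeated characteristic roots. We also want an exponent governed by $w$, although the determinant has up to $\binom wq$ exponential terms.

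We show that the orders need not be visited one by one. Over any field, and for $p,q<n$, the singular orders up to $n$ can be found in compressed form with $O(n^{1-1/w}\log^cn)$ operations (Theorem~\ref{t:main}). To our knowledge, this is the first bound that is sublinear for every fixed bandwidth and uniform over all fields. The singular orders form a union of at most $60w^2n^{1-1/(w-1)}$ arithmetic progressions (Theorem~\ref{t:structure}), and this exponent is attained (Theorem~\ref{t:sharp}). Hence an algorithm that works over all fields and lists progressions cannot have an exponent below $1-1/(w-1)$. For wide bands we adapt known interpolation methods to lower the dependence on $k$ in both time and space (Theorem~\ref{t:wide}). Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\caption{Cost of the invertibility sequence of length $n$, for bandwidth $2k+1$ and $k<n$}\label{tab}
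\smallskip
\begin{tabular}{lll}
\hline
algorithm & operations & output\\
\hline
Du et al.\ \cite{Du} & $O(k^3n)$ & $n$ bits\\
Wang and Wang \cite{WW} & $5k^2n/2+kn$, in space $3k^2$ & $n$ bits\\
Theorem~\ref{t:wide} & $O(n\log^2k\log\log k)$, in space $O(k)$ & $n$ nullities\\
Theorem~\ref{t:main} & $O(n^{1-1/(2k)}\log^cn)$ & classes and exceptions\\
\hline
\end{tabular}
\end{table}

An \emph{operation} is an arithmetic operation or zero test in $K$, or an operation on integers of $O(\log n)$ bits. As in \cite{WW}, the growth of field elements is not charged. Logarithms in cost bounds are taken to be at least $1$, and $\Ot$ hides a factor $O(\log^cn)$ with absolute constants. A single integer counts as an arithmetic progression.

We use the following standard facts, valid over any field \cite{CK,BGY,GG}. Polynomials of degree $s$ can be multiplied and divided with $O(\mathsf M(s))$ operations in space $O(s)$, where $\mathsf M(s)=s\log s\log\log s$. If a sequence satisfies a linear recurrence of order at most $L$, such a recurrence can be found from its first $2L$ terms with $O(\mathsf M(L)\log L)$ operations. Its first $T\ge L$ terms then cost $O(\mathsf M(T))$.

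Section~\ref{s2} contains the theorems and algorithms, and Section~\ref{s3} concludes.

\section{Invertibility of banded Toeplitz matrices}\label{s2}

Let $S$ be the set of $m\ge1$ for which $M_m$ is singular. The invertibility sequence of length $n$, defined in \cite{WW}, is the indicator of the complement of $S$ in $[1,n]$.

\begin{definition}
A \textbf{compressed invertibility sequence} of length $n$ consists of a modulus $P$, a sorted list $C$ of residues modulo $P$, and a sorted list $E$ of integers outside those classes, such that
\[
S\cap[1,n]=\{m\in[1,n]: m\bmod P\in C\}\cup E .
\]
\end{definition}

Any bit of the sequence can be read from this form in time $O(\log n)$, and all $n$ bits can be written out in time $O(n)$. Neither task needs a field operation.

\subsection{Reduction to a form in $w$ variables}

Let $f(z)=\sum_{j=-p}^q x_jz^{j+p}$ and $R=K[z]/(f)$. The algebra $R$ has dimension $w$, and $z$ is a unit in it. Write $[z^j]$ for the coefficient of $z^j$. For $y\in R$ and $m\in\Z$, put
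\begin{equation}\label{F}
W(y)=\Bigl([z^{p+j}]\,(z^{p+i}y\bmod f)\Bigr)_{0\le i,j<q},\qquad F(y)=\det W(y),\qquad D(m)=F(z^m).
\end{equation}
Then $F$ is a homogeneous polynomial, or \emph{form}, of degree $q$ in the $w$ coordinates of $y$, and $D(0)=1$. One value $D(m)$ costs $O(w^3\log(|m|+2))$ operations. The first lemma is a version of the known reduction \cite{BS,Cinkir,WW}.

\begin{lemma}\label{l:red}
For $m\ge1$, the matrices $M_m$ and $W(z^m)$ have the same nullity. In particular, $m\in S$ if and only if $D(m)=0$.
\end{lemma}

\begin{proof}
Identify a row vector $u\in K^m$ with a polynomial of degree less than $m$. The $j$-th entry of $uM_m$ is $[z^{j+p}](uf)$. So $uM_m=0$ if and only if
\begin{equation}\label{ker}
uf=a+z^{m+p}b\qquad\text{for some $a,b$ with }\deg a<p,\ \deg b<q .
\end{equation}
The map $u\mapsto b$ is injective, because $\deg a<\deg f$. Its image consists of the $b$ of degree less than $q$ for which $z^{m+p}b\bmod f$ has degree less than $p$. This is the left kernel of $W(z^m)$.
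\end{proof}

Products of many values of $D$ can be computed without computing their factors. Block products are the idea behind the baby-step giant-step methods of Pollard and Strassen; see \cite{BGS}. Put $L_j=(2qj)^r$.

\begin{lemma}\label{l:prod}
\begin{enumerate}
\item[(a)] For integers $e,s_1,\dots,s_j$, the sequence $t\mapsto\prod_{i=1}^jD(et+s_i)$ on $\Z$ satisfies a linear recurrence over $K$ of order at most $L_j$, with nonzero constant coefficient.
\item[(b)] If $j\le B$, $L_B\le n$, and $T$ and all $|s_i|$ are $O(n)$, then the values $\prod_{i=1}^jD(m+s_i)$ for $0\le m<T$ can be computed with $\Ot(T+w^3L_B)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sequence is $\Phi(z^{et})$, where $\Phi(y)=\prod_iF(z^{s_i}y)$ is a form of degree $qj$. The space of such forms has dimension $\binom{qj+r}{r}\le(qj+1)^r\le L_j$. The substitution $y\mapsto z^ey$ acts on it invertibly, so the Cayley--Hamilton theorem applies.

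(b) Multiply the $j$ sequences along a balanced binary tree. A node with $i$ factors stores the first $2L_i$ terms of its product. At a leaf these are evaluated directly. At an inner node, recover the recurrences of the two children, extend both sequences to $2L_i$ terms, and multiply termwise. Since $L_i+L_{i'}\le L_{i+i'}$, each level costs $\Ot(w^3L_B)$. Finally, extend the sequence at the root to $T$ terms.
\end{proof}

\subsection{Distribution of the singular orders}

Call a residue class of integers \emph{dead} if $D$ vanishes on all of it, and \emph{live} otherwise. The next lemma finds a modulus for which the zeros in every live class are sparse. Its proof combines short lattice vectors, used for sparse polynomials in \cite{CFKLLS,BCR}, with a dimension count of the kind used in the polynomial method \cite{NW}.

\begin{lemma}\label{l:mod}
For every integer $d\ge q$ there are positive integers $P,H$ with $PH\le(10d)^r$ such that:
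\begin{enumerate}
\item[(a)] among any $H$ consecutive members of a live class modulo $P$, at most $qrH/d$ are zeros of $D$;
\item[(b)] $H>d$, unless the element $z^P$ of $R$ lies in $K$;
\item[(c)] $P$ can be computed deterministically with $w^{O(w)}d^r\log^{O(1)}(2d)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: short relations among the roots.}
Let $\lambda_0,\dots,\lambda_\rho\in\overline K$ be the distinct roots of $f$, with multiplicities $\mu_0,\dots,\mu_\rho$. Thus $\rho\le r$. Put $\gamma_i=\lambda_i/\lambda_0$ and $\gamma^\alpha=\prod_{i=1}^\rho\gamma_i^{\alpha_i}$, and let
\[
\mathcal L=\{\alpha\in\Z^\rho:\gamma^\alpha=1\}.
\]
Start with the subspace $U=0$ of $\mathbb R^\rho$. As long as some $v\in\mathcal L$ has Euclidean distance $0<\operatorname{dist}(v,U)\le2d$, replace $U$ by $U+\mathbb Rv$. Let $v_1,\dots,v_j$ be the vectors used. Their Gram--Schmidt vectors have length at most $2d$. Hence, by successive rounding,
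\begin{equation}\label{round}
\text{every point of $U$ is within distance $\sqrt j\,d$ of }\Z v_1+\dots+\Z v_j .
\end{equation}
The $v_i$ generate a subgroup of finite index in $U\cap\Z^\rho$, so the group $\Gamma=\{\gamma^\beta:\beta\in U\cap\Z^\rho\}$ is finite. If $P_0$ is its order, then $\Gamma$ consists of all $P_0$-th roots of unity in $\overline K$.

Let $\Delta=\{\alpha\in\Z_{\ge0}^\rho:\sum\alpha_i\le d\}$, and let a bar denote reduction modulo $U$. We claim that
\begin{equation}\label{sep}
\gamma^{P_0\alpha}=\gamma^{P_0\alpha'}\iff\bar\alpha=\bar\alpha'\qquad(\alpha,\alpha'\in\Delta).
\end{equation}
The implication from right to left is clear. Conversely, the left side gives $\gamma^{\alpha-\alpha'}=\gamma^\beta$ for some $\beta\in U\cap\Z^\rho$. Then $\alpha-\alpha'-\beta\in\mathcal L$ is within distance $2d$ of $U$, so it lies in $U$ by the stopping rule.

By \eqref{sep}, the set $\{g\gamma^\alpha:g\in\Gamma,\ \alpha\in\Delta\}$ has exactly $P_0|\bar\Delta|$ elements. Each is $\gamma^\beta$ for some $\beta\in\Z^\rho$ with $\operatorname{dist}(\beta,U)\le d$. By \eqref{round} we may assume that the component of $\beta$ in $U$ has length at most $\sqrt j\,d$. The orthogonal component vanishes if $j=\rho$, so $|\beta|\le\sqrt\rho\,d$ in every case. The unit cubes centred at these $\beta$ lie in a ball of radius $\sqrt\rho\,(d+\frac12)$, whose volume is at most $\bigl(\sqrt{2\pi\mathrm e}\,(d+\frac12)\bigr)^\rho$. Therefore
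\begin{equation}\label{vol}
P_0|\bar\Delta|\le(7d)^\rho .
\end{equation}
This is also true when $\rho=0$.

\textbf{Step 2: the choice of $P$ and $H$.}
Let $\ell$ be the characteristic of $K$. Say that we are in the \emph{wild case} if $f$ has a repeated root and $0<\ell\le rd$. In the wild case, let $P_1$ be the least power of $\ell$ exceeding $r$, so that $P_1\le r^2d$, and put $\mu_i'=1$. Otherwise put $P_1=1$ and $\mu_i'=\mu_i$. Set $P=P_0P_1$. The Frobenius map is injective, so \eqref{sep} also holds with $P$ in place of $P_0$.

We have $R\otimes\overline K\cong\prod_i\overline K[\eta]/(\eta^{\mu_i})$, where $z$ corresponds to $\lambda_i(1+\eta)$ in the $i$-th factor. In the wild case $(1+\eta)^P=1$ in every factor. Otherwise, for $\nu<\mu_i$, the coefficient $\binom{Pt}{\nu}$ of $\eta^\nu$ in $(1+\eta)^{Pt}$ is a polynomial in $t$ over $K$ of degree at most $\nu$. So in all cases each coordinate of $z^{Pt}$ is a linear combination of the sequences $t^\nu\lambda_i^{Pt}$ with $\nu<\mu_i'$.

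Let $\epsilon_0=0$, let $\epsilon_1,\dots,\epsilon_\rho$ be the unit vectors of $\mathbb R^\rho$, and put
\[
X=\{(\bar\epsilon_i,\nu):0\le i\le\rho,\ 0\le\nu<\mu_i'\}\subset(\mathbb R^\rho/U)\times\mathbb R .
\]
Then $0\in X$ and $|X|\le w$. Let $eX$ be the $e$-fold sumset, let $h(e)=|eX|$, and set $H=h(d)$.

If $f$ is squarefree, then $PH\le(7d)^r$ by \eqref{vol}. Otherwise $\rho\le r-1$, and the last coordinate of a point of $dX$ is at most $rd$. Hence
\[
PH\le\max(rd+1,\,r^2d)\,(7d)^{r-1}\le(10d)^r,
\]
because $\max(r+1,r^2)\le7(10/7)^r$ for all $r\ge1$.

If $|X|\ge2$, then $H\ge d+1$. If $X=\{0\}$, then all $\gamma_i^P=1$ and all $\mu_i'=1$, so $z^P=\lambda_0^P$ is a scalar. This proves (b).

\textbf{Step 3: growth of the sumsets.}
We need a standard consequence of Macaulay's monomial basis argument:
\begin{equation}\label{growth}
e\,h(e)\le(e+r)\,h(e-1)\qquad(e\ge1).
\end{equation}
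To prove it, represent each point of $eX$ as $\sum_{\xi\in X}n_\xi\xi$, with $n_\xi\in\Z_{\ge0}$, $\sum n_\xi=e$, and $(n_\xi)$ lexicographically least. Lowering a positive coordinate $n_\xi$ by one gives a least representation $(n'_\xi)$ of a point of $(e-1)X$. Give this move the weight $n_\xi$. The total weight is $e\,h(e)$, and each $(n'_\xi)$ receives at most $\sum_\xi(n'_\xi+1)\le e+r$. This proves \eqref{growth}. Since $r\ge q$, it follows that
\begin{equation}\label{growth2}
h(d-q)\ge H\prod_{e=d-q+1}^{d}\Bigl(1-\frac r{e+r}\Bigr)\ge H\Bigl(1-\frac{qr}d\Bigr).
\end{equation}

\textbf{Step 4: counting zeros.}
For $\xi=(\bar\alpha,\nu)\in dX$ with $\alpha\in\Delta$, define the sequence $\psi_\xi(t)=t^\nu\gamma^{Pt\alpha}$ on $\Z$. It is well defined by \eqref{sep}. For $e\le d$, let $V_e$ be the $\overline K$-span of the $\psi_\xi$ with $\xi\in eX$. We have $\psi_\xi\psi_{\xi'}=\psi_{\xi+\xi'}$ whenever $\xi\in eX$, $\xi'\in e'X$ and $e+e'\le d$.

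The set $dX$ is closed under lowering a positive $\nu$ by one. Distinct $\bar\alpha$ give distinct nonzero values $\gamma^{P\alpha}$. Moreover $\nu\le rd$, and $\nu>0$ occurs only if $\ell=0$ or $\ell>rd$. Thus the $\psi_\xi$ are the usual basis of the solutions of a linear recurrence of order $H$ with nonzero characteristic roots. In particular, they are linearly independent, and an element of $V_d$ is determined by any $H$ consecutive values.

Fix a live class $a\bmod P$. The function $y\mapsto F(z^ay)$ is a form of degree $q$, and by Step 2 the coordinates of $\lambda_0^{-Pt}z^{Pt}$ lie in $V_1$. So
\[
g(t)=\lambda_0^{-qPt}D(a+Pt)
\]
is a nonzero element of $V_q$. Order the real vector space containing $X$ lexicographically. The leading term of a product is then the product of the leading terms, so multiplication by $g$ is injective from $V_{d-q}$ to $V_d$.

Suppose that $g$ has $Z$ zeros among $H$ consecutive integers. Restriction to these integers embeds $gV_{d-q}$ in the space of vectors of length $H$ that vanish in $Z$ given positions. Hence $h(d-q)\le H-Z$, and \eqref{growth2} gives (a).

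\textbf{Step 5: computing $P$.}
Suppose first that we can compute with the roots. By \eqref{round}, whenever Step 1 can continue, it can continue with a vector of length at most $2\sqrt\rho\,d$. So it suffices to test $\gamma^\alpha=1$ for the $w^{O(w)}d^r$ integer vectors with coordinates bounded by $2\sqrt\rho\,d$. Polynomial-time integer linear algebra then gives $U$ and a basis of $U\cap\Z^\rho$. The group $\Gamma$ is cyclic, so $P_0$ is the least positive integer with $\gamma^{P_0\beta}=1$ for all basis vectors $\beta$. By \eqref{vol}, we find it after at most $(7d)^\rho$ trials. We decide whether $0<\ell\le rd$ by repeatedly adding $1$.

To compute with the roots without factoring $f$, we use dynamic evaluation \cite{DDD}. Adjoining $w$ formal roots one after another gives a commutative $K$-algebra of dimension $w!$ in which $f$ splits. These roots are units, since $f(0)\ne0$. When an element must be tested, declare it nonzero if it is a unit. Otherwise declare it zero and pass to the quotient by the ideal that it generates, which is still a nonzero algebra. Each operation costs $w^{O(w)}$ by linear algebra. Any residue field of the final algebra embeds in $\overline K$, and all the answers given are correct in that field. This proves (c).
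\end{proof}

An interval of $N\ge(10d)^r$ consecutive integers meets a class modulo $P$ in a set that is covered by $\lceil N/(PH)\rceil\le2N/(PH)$ runs of $H$ consecutive members. By Lemma~\ref{l:mod}(a), in such an interval
\begin{equation}\label{dens}
\text{each live class modulo $P$ contains at most }\frac{2qrN}{dP}\text{ zeros of }D .
\end{equation}

We now obtain a quantitative statement of Skolem--Mahler--Lech type that is uniform in the field. Its exponent has the same shape as those in \cite{BCR} and in the Larsen--Pink inequality \cite{LP}.

\begin{theorem}\label{t:structure}
Over any field and for every $n\ge1$, the set $S\cap[1,n]$ is a union of at most $60w^2n^{1-1/(w-1)}$ arithmetic progressions.
\end{theorem}

\begin{proof}
Let $N_0$ be the least positive integer with $z^{N_0}\in K$, or $\infty$ if there is none. If $N_0$ is finite, then the zero set of $D$ has period $N_0$ and contains no multiple of $N_0$. Put $n'=\min(n,N_0-1)\geq1$. To each zero $m\in[1,n']$ attach the progression $\{m\}$ if $N_0=\infty$, and $(m+N_0\Z)\cap[1,n]$ otherwise. These progressions have union $S\cap[1,n]$.

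Let $d=\lfloor (n')^{1/r}/10\rfloor$. If $d<q$, the number of these progressions is at most $n'\le10q\,(n')^{1-1/r}$, and we are done.

If $d\ge q$, apply Lemma~\ref{l:mod}. We have $P\le PH\le n'<N_0$, so part (b) gives $P\le n'/d$. When $N_0$ is finite, translation by $N_0$ permutes the dead classes. Hence $S\cap[1,n]$ is the union of the dead classes, cut to $[1,n]$, and the progressions attached to the zeros in live classes. By \eqref{dens} and $d\ge(n')^{1/r}/20$, their number is at most
\[
(1+2qr)\,n'/d\le60qr\,(n')^{1-1/r}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:sharp}
Fix $p,q\ge1$. For every sufficiently large prime power $Q$, there is a band over $\F_Q$ with the following property. For $n=(Q^w-1)/(Q-1)$, the set $S\cap[1,n]$ is not a union of fewer than $2^{-w-3}n^{1-1/(w-1)}$ arithmetic progressions.
\end{theorem}

\begin{proof}
Take $K=\F_Q$ and let $f$ be a primitive polynomial of degree $w$. Then $R$ is a field, and $m\mapsto z^m$ is a bijection from $[1,n]$ to $R^*/K^*$. By Lemma~\ref{l:red}, $m\in S$ if and only if $z^{m+p}=a/b$ in $R$ for some nonzero $a,b$ with $\deg a<p$ and $\deg b<q$.

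There are at least $Q^{w-2}(1-1/Q)$ coprime monic pairs $(a,b)$ of degrees $p-1$ and $q-1$. They give distinct elements of $R^*/K^*$, because a relation $ab'=\kappa a'b$ in $R$ has degree less than $w$ and therefore holds in $K[z]$. So $|S\cap[1,n]|\ge Q^{w-2}/2$.

Use the coordinates $y_i=y(\lambda_i)$, $0\le i\le r$, and let $V=(\lambda_i^j)_{j,i}$ be the Vandermonde matrix. Then $W(y)=A\operatorname{diag}(y_i)A'$, where $A$ consists of the last $q$ rows of $V$ and $A'$ of the last $q$ columns of $V^{-1}$. All maximal minors of $A$ are nonzero. So are those of $A'$, by Jacobi's complementary minor identity. The Cauchy--Binet formula gives
\[
F=\sum_{|I|=q}c_I\prod_{i\in I}y_i,\qquad\text{with all }c_I\ne0 .
\]
This form is irreducible over $\overline K$. Indeed, two nonconstant factors would be forms in disjoint sets of variables. If $J$ indexes the variables of one factor, then $|I\cap J|$ would be the same for all $q$-subsets $I$. This is impossible, since $0<q<w$ and $J$ is nonempty and proper.

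Let $\tau=\binom wq$. Call $m\in S\cap[1,n]$ \emph{special} if some nonempty proper partial sum of $F$ vanishes at $z^m$. Such a partial sum is coprime to $F$, so their common zeros form a variety of dimension $w-2$ and degree at most $q^2$. An irreducible affine variety of dimension $e$ and degree $\delta$ over $\overline K$ has at most $\delta Q^e$ points in $\F_Q^w$: slice along a nonconstant coordinate, and use B\'ezout's inequality and induction. Applying this in the original coordinates of $R$ shows that at most $2^\tau q^2Q^{w-2}/(Q-1)$ orders are special. For large $Q$, at least $Q^{w-2}/4$ members of $S\cap[1,n]$ are therefore not special.

Consider a progression in $S\cap[1,n]$ with at least $\tau$ terms and difference $s$, where $0<s<n$. Group the subsets $I$ by the value of $\prod_{i\in I}\lambda_i^s$. There are at least two groups, since otherwise all $\lambda_i^s$ would be equal and $z^s$ would lie in $K$. By a Vandermonde argument, the partial sum of $F$ over each group vanishes along the whole progression. So all its members are special.

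It follows that at least $Q^{w-2}/(4\tau)$ progressions are needed. Finally, $\tau\le2^w$ and $n^{1-1/r}\le2Q^{w-2}$.
\end{proof}

\subsection{Wide bands}

When $w$ is large compared with $\log n$, the factor $n^{1/w}$ is bounded, and the dependence on the bandwidth is what matters. For this range we run the interpolation basis method of \cite{VB,BL} in blocks. The method is known. What we add is a formulation whose state has size $O(w)$ regardless of which sections are singular.

\begin{theorem}\label{t:wide}
Over any field, if $p,q<n$, the nullities of $M_1,\dots,M_n$ can be output in order with $O(n\log^2w\log\log w)$ operations and $O(w)$ working space.
\end{theorem}

\begin{proof}
Write $f=f_-+z^pf_+$ with $\deg f_-<p$. For $\deg u<m$, condition \eqref{ker} is equivalent to the existence of $v$ with $\deg v<m$ such that
\[
\deg(uf_-+z^pv)<p\qquad\text{and}\qquad z^m\mid uf_+-v .
\]
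The correspondence is $v=uf_+-z^mb$, and $v$ is determined by $u$.

For $\deg\phi\le e$, put $\phi^{[e]}(t)=(1-t)^e\phi\bigl(t/(1-t)\bigr)$. This is a linear automorphism of the polynomials of degree at most $e$, and $(\phi\chi)^{[e+e']}=\phi^{[e]}\chi^{[e']}$. It turns the condition $z^m\mid\phi$ into $t^m\mid\phi^{[e]}$, and the condition $\deg\phi\le e-m$ into $(t-1)^m\mid\phi^{[e]}$. Set
\[
G_0=\begin{bmatrix}f_-^{[p]}&f_+^{[q]}\\ t^p&-(1-t)^q\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}t-1&0\\0&t\end{bmatrix},\qquad
\mathcal N_m=\{y\in K[t]^2:\ yG_0\Lambda^{-m}\in K[t]^2\}.
\]
Taking $y=(u^{[m-1]},v^{[m-1]})$ identifies the left kernel of $M_m$ with the elements of $\mathcal N_m$ of degree less than $m$.

Let $\Theta_m$ be a row-reduced basis of the module $\mathcal N_m$, that is, a basis whose matrix of leading row coefficients is invertible. If its row degrees are $\delta_1,\delta_2$, then
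\begin{equation}\label{null}
\operatorname{nullity}M_m=\max(0,m-\delta_1)+\max(0,m-\delta_2).
\end{equation}
We store only $\delta_1,\delta_2$ and $G_m=\Theta_mG_0\Lambda^{-m}$, starting from $\Theta_0=I$.

A step from $m$ to $m+1$ applies the following procedure to the first column with $\xi=1$, and then to the second column with $\xi=0$. Let $g_1,g_2$ be the values of the column at $\xi$. If they are not both zero, choose $i$ with $g_i\ne0$ and $\delta_i$ least, preferring $i=1$ in a tie. Subtract $g_{i'}/g_i$ times row $i$ from the other row $i'$, multiply row $i$ by $t-\xi$, and increase $\delta_i$ by one. In every case, finish by dividing the column by $t-\xi$.

The same row operations, applied to the basis, give a basis of the submodule on which the new vanishing condition holds. It remains reduced, because $\delta_i\le\delta_{i'}$ whenever $g_{i'}\ne0$. Clearly $\delta_1+\delta_2\le2m$. By Lemma~\ref{l:red} and \eqref{null} we have $\delta_i\ge m-q$, and hence $\delta_i\le m+q$. So the entries of $G_m$ have degree at most $2w$.

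The next $s$ steps depend only on $\delta_1,\delta_2$ and on $G_m$ modulo $(t(t-1))^s$. Their row operations multiply to a matrix $\Omega$ of degree at most $2s$, and $G_{m+s}=\Omega G_m\Lambda^{-s}$. For $s$ a power of two, we compute $\Omega$ and the $s$ nullities recursively. We run the first $s/2$ steps, update the truncated matrix, run the last $s/2$ steps, and multiply the two transition matrices. The cost satisfies $c(s)=2c(s/2)+O(\mathsf M(s))$, so $c(s)=O(\mathsf M(s)\log s)$, and the space is $O(s)$.

Take $w\le s<2w$, and update the full matrix $G_m$ after each of the $O(n/w)$ blocks. The initial matrix $G_0$ costs $O(\mathsf M(w)\log w)$, by recursively splitting $f_-$ and $f_+$ into halves. The total is $O\bigl((n/w)\,\mathsf M(w)\log w\bigr)$.
\end{proof}

\subsection{The sublinear algorithm}

A vanishing product in Lemma~\ref{l:prod} shows that some factor vanishes, but not which one. We locate the zeros by repeatedly refining a set of candidates, as in sparse convolution algorithms \cite{BFN}. To separate the candidates we use the row displacements of Tarjan and Yao \cite{TY}, chosen bit by bit as in \cite{HMP}. Lemma~\ref{l:mod} guarantees that the candidates are sparse enough for this to succeed.

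\begin{theorem}[Main theorem]\label{t:main}
There is a deterministic algorithm that, over any field and for $p,q<n$, computes a compressed invertibility sequence of length $n$ with $O(n^{1-1/w}\log^cn)$ operations. Both $c$ and the implied constant are absolute.
\end{theorem}

\begin{proof}
Let $c_0\geq1$ be an absolute constant, to be fixed below. Suppose first that $n^{1/w}<w^{c_0}$. Distinguishing $w\ge\log_2n$ from $w<\log_2n$ gives $n^{1/w}\le\max(2,\log_2^{c_0}n)$. So Theorem~\ref{t:wide} is within the required bound, and we return $P=1$, $C=\emptyset$ and $E=S\cap[1,n]$.

From now on $n^{1/w}\ge w^{c_0}$, and in particular $w\le\log_2n$.

\textbf{Parameters.}
Let $B$ be the largest power of two with $B\le n^{1/w}/w^{c_0}$, and put $d=24qrB$. Then $L_B\le d^r$ and $10d\le w^{10}B$. Compute $P$ by Lemma~\ref{l:mod}. By Lemma~\ref{l:prod}(a), a class $a\bmod P$ is dead exactly when $D(a+Pt)=0$ for $0\le t<L_1$. So we can also compute the list $C$ of dead classes.

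Since $w\le2r$, these two tasks cost $\Ot(w^{c_1r}d^r)$ for an absolute constant $c_1\geq0$. We fix $c_0=c_1+10$, so that
\begin{equation}\label{par}
w^{c_1r}(10d)^r\le(w^{c_0}B)^r\le n^{1-1/w}\le n/B .
\end{equation}
In particular $P\le n/B$. Let $T=P2^s$, with $s$ least such that $N:=BT>n$. Then
\[
B\le T\le 2n/B\le4w^{c_0}n^{1-1/w}=\Ot(n^{1-1/w}).
\]
By \eqref{dens}, each live class contains at most $2qrN/(dP)=2^s/12$ zeros of $D$ in $[0,N)$.

\textbf{Refinement.}
For $b=B,B/2,\dots,1$, put $N_b=N/b$ and
\[
D_b(m)=\prod_{i=0}^{b-1}D(m+iN_b),\qquad
Z_b=\{m\in[0,N_b):\ m\text{ is in a live class and }D_b(m)=0\}.
\]
The required list is $E=Z_1\cap[1,n]$. Since $P\mid N_b$, the set $Z_b$ is the image of $Z_1$ modulo $N_b$, and it has at most $2^s/12$ elements in each class modulo $P$. As $N_B=T$, one application of Lemma~\ref{l:prod}(b) gives $Z_B$.

Suppose that $Z_{2b}$ is known. Then
\[
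Z_b\subset Y:=Z_{2b}\cup(Z_{2b}+N_{2b}),
\]
and $Y$ has at most $2^s/6$ elements in each class. In particular $|Y|\le T/6$. We must decide, for each $y\in Y$, whether $D_b(y)=0$.

Cut $[0,N_b)$ into $J=B/b$ rows $[jT,(j+1)T)$, $0\le j<J$. We evaluate $D_b$ on the first and last rows by Lemma~\ref{l:prod}(b). Let $A\subset Y$ be the set of candidates that are still undecided. For $1\le j\le J-2$, put
\[
A_j=A\cap[jT,(j+1)T),\qquad Y_j=Y\cap[(j-1)T,(j+2)T).
\]
We will choose shifts $\sigma_j\in[0,T)$ divisible by $P$. For $0\le i\le s$, an \emph{$i$-collision} is a quadruple $(j,y,j',y')$ with
\[
j\ne j',\qquad y\in A_j,\qquad y'\in Y_{j'},\qquad y+\sigma_j\equiv y'+\sigma_{j'}\pmod{P2^i}.
\]
Given the shifts, we compute
\begin{equation}\label{Pi}
\Pi(m)=\prod_{j=1}^{J-2}D_b(m+jT-\sigma_j),\qquad0\le m<2T .
\end{equation}
This is a product of at most $B$ translates of $D$, so Lemma~\ref{l:prod}(b) applies.

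Let $y\in A_j$ and $m=y-jT+\sigma_j\in[0,2T)$. The $j$-th factor of $\Pi(m)$ is $D_b(y)$. For $j'\ne j$, the $j'$-th factor is $D_b(y')$, where $y'=m+j'T-\sigma_{j'}$. This $y'$ lies in $[(j'-1)T,(j'+2)T)\subset[0,N_b)$ and in the same live class as $y$. If $D_b(y')=0$, then $y'\in Z_b\subset Y$, and $(j,y,j',y')$ is an $s$-collision. Therefore
\begin{equation}\label{decide}
\text{if no $s$-collision begins with $(j,y)$, then }\quad D_b(y)=0\iff\Pi(y-jT+\sigma_j)=0 .
\end{equation}

\textbf{Choice of the shifts.}
Each element of $Y$ belongs to at most three sets $Y_{j'}$. So the number of $0$-collisions is at most $|A|\cdot3\cdot2^s/6=2^s|A|/2$, whatever the shifts are.

The $i$-collisions depend only on the lowest $i$ binary digits of the numbers $\sigma_j/P$. Suppose that these digits are fixed. We choose the next digit for $j=1,2,\dots,J-2$ in turn. An $i$-collision between row $j$ and an earlier row, in either order, becomes an $(i+1)$-collision for exactly one of the two values of the new digit. We choose the value that keeps fewer of them. Then the number of $(i+1)$-collisions is at most half the number of $i$-collisions.

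To compare the two values, keep two tables indexed by the residues modulo $P2^{i+1}$. They count the shifted elements of $A_{j'}$ and of $Y_{j'}$ over the earlier rows $j'$. Row $j$ then takes $O(1+|A_j|+|Y_j|)$ operations, and one digit for all rows takes $O(T)$.

After $s$ digits, the number of $s$-collisions is at most $|A|/2$. Sorting by residue modulo $T$ identifies the candidates to which \eqref{decide} applies, and these make up at least half of $A$. We remove them from $A$ and repeat. After $O(\log n)$ rounds, $Z_b$ is known. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[ht]
\small
\caption{Compressed invertibility sequence, for $n^{1/w}\ge w^{c_0}$}\label{alg}
\KwData{the band $x_{-p},\dots,x_q$ and the length $n$}
\KwResult{the triple $(P,C,E)$}
\tcp{Step 1: periodic part}
choose $B$ and $d$; compute $P$, the dead classes $C$, and $T$\;
\tcp{Step 2: coarsest products}
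evaluate $D_B$ on $[0,T)$ and read off $Z_B$\;
\tcp{Step 3: refinement}
\For{$b=B/2,B/4,\dots,1$}{
  $Y\leftarrow Z_{2b}\cup(Z_{2b}+N_{2b})$\;
  decide the candidates in the first and last rows; $A\leftarrow$ the other candidates\;
  \While{$A\ne\emptyset$}{
    choose the shifts $\sigma_j$ digit by digit, and evaluate \eqref{Pi}\;
    decide the candidates covered by \eqref{decide} and remove them from $A$\;
  }
  $Z_b\leftarrow$ the candidates found to be zeros of $D_b$\;
}
\Return $(P,\ C,\ Z_1\cap[1,n])$\;
\end{algorithm}

The three steps have the following costs.
\begin{itemize}
\item \textbf{Step 1} costs $\Ot(n^{1-1/w})$ by \eqref{par}.
\item \textbf{Step 2} is one application of Lemma~\ref{l:prod}(b). It costs $\Ot(T+w^3L_B)=\Ot(n^{1-1/w})$.
\item \textbf{Step 3} has $O(\log n)$ levels with $O(\log n)$ rounds each. A round costs $\Ot(T)$ for the shifts and $\Ot(T+w^3L_B)$ for the product.
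\end{itemize}
The total is $\Ot(n^{1-1/w})$.
\end{proof}

For comparison with the next two corollaries, the operation counts in \cite{WW} are $3n$ for tridiagonal and $11n$ for pentadiagonal matrices.

\begin{corollary}
Over any field, a compressed invertibility sequence of length $n$ for a tridiagonal Toeplitz matrix can be computed with $\Ot(n^{1/2})$ operations.
\end{corollary}

This case is essentially the problem of finding a multiplicative order, and the exponent is that of the classical baby-step giant-step method.

\begin{corollary}
Over any field, a compressed invertibility sequence of length $n$ for a pentadiagonal Toeplitz matrix can be computed with $\Ot(n^{3/4})$ operations. The singular orders up to $n$ form a union of at most $960\,n^{2/3}$ arithmetic progressions, and the exponent $2/3$ is optimal.
\end{corollary}

\begin{corollary}
Let $1\le k<n$. For a $(2k+1)$-diagonal Toeplitz matrix over any field, $\Ot(n^{1-1/(2k)})$ operations suffice to compute a compressed invertibility sequence of length $n$, the number of singular orders up to $n$, and the least of them if there is one. These orders form a union of at most $240k^2n^{1-1/(2k-1)}$ arithmetic progressions.
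\end{corollary}

\begin{proof}[Proof of the corollaries]
If the matrix is triangular, then $\det M_m=x_0^m$. Otherwise, discard the outer diagonals that vanish. This leaves $2\le w\le2k$, and the bounds of Theorems~\ref{t:structure} and~\ref{t:main} increase with $w$. The number of singular orders and the least one are read directly from $(P,C,E)$. The optimality of $2/3$ is Theorem~\ref{t:sharp} with $p=q=2$.
\end{proof}

\section{Conclusion}\label{s3}

For every fixed bandwidth $2k+1$ and over every field, the invertibility of all sections up to order $n$ can be determined, in compressed form, with a sublinear number $\Ot(n^{1-1/(2k)})$ of operations. In the worst case over all fields, the number of progressions needed to describe the answer has exponent exactly $1-1/(2k-1)$. We do not know whether the gap between these two exponents can be closed. The sublinear algorithm uses memory comparable to its running time, and its logarithmic factors have not been optimized. When memory is limited or the band is wide, Theorem~\ref{t:wide} gives all the nullities in space $O(k)$ with a cost per order that is polylogarithmic in $k$.

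\end{document}
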